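\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Sph}{\mathbb S}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm F}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}

\title{The cost of slow strong mixing in moment change detection:\\
Sample sizes superlinear in the dimension}
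\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much temporal dependence can be allowed when detecting a moment
change in a sub-Gaussian time series in $\R^D$. The change lies in the
middle half of the sample, and the moment tensor of a fixed order $p\geq2$
jumps by at least a small fixed amount in operator norm. Under
$\beta$-mixing at any rate, order $D$ observations are necessary and
sufficient. We show that this fails under $\alpha$-mixing. For
$2\leq h\leq(\log_2D)/12$, we construct a factor model with $\alpha$-mixing
coefficients at most $h2^{1-h}$ at every lag, in which detecting or locating
the change requires at least a constant times $D^{1+1/h}$ observations. A
sample size linear in $D$ therefore forces a polynomial mixing rate. For
simultaneous mean and covariance changes, that is, $p=2$, we give a
polynomial-time test that nearly matches this bound. If the coefficients
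are bounded by $b_0\exp\{-b_1(\log\ell)^\delta\}$ with $0<\delta<1$, the
minimax sample size for $p=2$ is
\[
D\exp\Bigl\{\Bigl(\frac{\log2}{b_1}+o(1)\Bigr)(\log D)^{1-\delta}\Bigr\}.
\]
Under any polynomial rate it equals $D$ up to logarithmic factors.
\end{abstract}

\section{Introduction}

Change-point procedures for time series are usually analyzed under a mixing
condition, with the expectation that weak dependence costs only constants
or logarithms. \citet{Luo2026} recently proposed a procedure that finds
changes in all joint moments through a fixed order, in growing dimension.
They assume that the $\alpha$-mixing coefficients are at most
$b_0\exp(-b_1\ell^\gamma)$ with $\gamma\geq1$. Their minimax lower bound
uses independent observations that vary in a single coordinate, so it does
not address how dependence and dimension interact. We study how far their
mixing condition can be weakened before the dependence on the dimension
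must deteriorate.

We use their moment model. Let $X_1,\ldots,X_n\in\R^D$, fix $p\geq2$, and
put
\[
Y_t=(1,X_t^\top)^\top,\qquad \mathcal M_t^{(p)}=\E Y_t^{\otimes p}.
\]
We keep their tail condition and leave the mixing rate free.

\begin{assumption}
\label{ass:data}
Let $\sigma\geq1$, and let $a(1)\geq a(2)\geq\cdots$ be positive numbers.
\begin{enumerate}[label=\textbf{(\Alph*)},leftmargin=*]
\item \textbf{Sub-Gaussian tails.}
$\norm{v^\top X_t}_{\psi_2}\leq\sigma$ for all $t$ and all $v\in\Sph^{D-1}$.
\item \textbf{$\alpha$-mixing.}
$\alpha_X(\ell)\leq a(\ell)$ for $1\leq\ell<n$.
\end{enumerate}
\end{assumption}

Let $0<\kappa\leq1/6$. Among the laws satisfying Assumption~\ref{ass:data},
let $\mathcal P_0$ consist of those with $\mathcal M_t^{(p)}$ constant in
$t$. Let $\mathcal P_1$ consist of those with exactly one change point
$\eta$, where
\[
n/4\leq\eta\leq3n/4,\qquad
\norm{\mathcal M_\eta^{(p)}-\mathcal M_{\eta+1}^{(p)}}_{\op}\geq\kappa.
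\]
The risk of a test $\psi$ is
\[
\mathcal R(\psi)=\sup_{P\in\mathcal P_0}P(\psi=1)
+\sup_{P\in\mathcal P_1}P(\psi=0).
\]
The \emph{detection threshold} $n_\alpha(D)$ is the least $n\geq16$ at which
some test has risk at most $1/2$. We define $n_\beta(D)$ in the same way,
with $\beta$-mixing coefficients in Assumption~\ref{ass:data}(B).

\subsection{Related literature}

For independent observations, the signal strength needed for a covariance
change in operator norm is linear in $D$, up to logarithmic factors; see
\citet{WangYuRinaldo2021}, and \citet{Moen2024} for minimax testing rates.
For jumps of fixed size, Theorem~1 of \citet{Luo2026} requires segments of
length of order $(D+\log n)^{p/2+1/\gamma}$. Mean changes under exponential
or stretched-exponential mixing conditions are treated by \citet{Li2023}
and \citet{WangZhou2026}.

There are two standard ways to control an operator norm under dependence.
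The first combines a net with a Bernstein inequality such as that of
\citet{MPR2009}. It needs deviation probabilities of order $e^{-cD}$, which
polynomial mixing does not supply. The second couples the data to
independent variables \citep{Berbee1979,Yu1994}. It requires
$\beta$-mixing, as does the matrix Bernstein inequality of
\citet{Banna2016}. \citet{Dehling1983} showed that such couplings can fail
for $\alpha$-mixing sequences in infinite dimensions. We are not aware of
an earlier lower bound showing that the two mixing conditions lead to
different sample sizes for an operator-norm problem.

Our example borrows the infinite-server model with heavy-tailed lifetimes
from the study of long-range dependence \citep{Cox1984}. Our upper bound
uses the Hilbert-space covariance inequality of \citet{DehlingPhilipp1982},
and bounds relative entropy through the Golden--Thompson inequality in the
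manner of \citet{CarlenLieb2014}. Trace inequalities of this type were
applied to dependent random matrices by \citet{Garg2018}, for Markov chains
with a spectral gap.

\subsection{Contributions}

\begin{enumerate}[leftmargin=*]
\item \textbf{A superlinear lower bound.}
For every $p\geq2$, Theorem~\ref{thm:lower} gives time series whose
$\alpha$-mixing coefficients are at most $h2^{1-h}$ at all lags, and for
which detection and localization require $n\kappa^2\gtrsim D^{1+1/h}$. Here
$2\leq h\leq(\log_2D)/12$.

\item \textbf{Detection under slow mixing.}
For $p=2$ and fixed $\sigma,\kappa$, Theorem~\ref{thm:upper} gives a
polynomial-time test that needs only $D$ times a power of $\log D$
observations under any polynomial mixing rate, summable or not. The test
also covers a range of slower rates.

\item \textbf{A sharp threshold.}
For $p=2$, fixed $\sigma,\kappa$, and
$a(\ell)=b_0\exp\{-b_1(\log\ell)^\delta\}$ with $0<\delta<1$,
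Theorem~\ref{thm:threshold} determines $\log\{n_\alpha(D)/D\}$ including its
leading constant. For the same rates $n_\beta(D)\asymp D$.
\end{enumerate}

The lower bound concerns slower rates than \citet{Luo2026} assume. It
limits extensions of their theorems and does not contradict them. We do not
prove a matching upper bound for $p\geq3$, nor decide whether logarithmic
factors are needed under polynomial mixing.

\subsection{Notation}

\textbf{Vectors, matrices and tensors.}
We write $|\cdot|$ for the Euclidean norm, $\ip\cdot\cdot$ for the Euclidean
or Frobenius inner product, and $\preceq$ for the semidefinite order. The
norm $\norm{\mathcal A}_{\op}$ is the supremum of
$|\ip{\mathcal A}{u_1\otimes\cdots\otimes u_p}|$ over unit vectors.
Functions of symmetric matrices act on the eigenvalues, and $0\log0=0$.
We put $d=D+1$.

\noindent\textbf{Moments and tails.}
We set $\norm W_{\psi_2}=\sup_{q\geq1}q^{-1/2}(\E|W|^q)^{1/q}$. For a random
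vector, $\Var(S)=\E|S-\E S|^2$.

\noindent\textbf{Temporal dependence.}
For sigma-fields $\mathcal A,\mathcal B$, let $\alpha(\mathcal A,\mathcal B)$
be the supremum of $|\Pp(A\cap B)-\Pp(A)\Pp(B)|$ over $A\in\mathcal A$ and
$B\in\mathcal B$. Then $\alpha_X(\ell)$ is the maximum over $s$ of this
quantity for $(X_1,\ldots,X_s)$ and $(X_{s+\ell},\ldots,X_n)$. The
coefficient $\beta_X(\ell)$ uses instead the total variation distance
between their joint law and the product of their laws.

\section{Change-point detection}

\subsection{Resolvent-based detection}
\label{sec:upper}

Let $p=2$. Under slow mixing, the sample moment matrix of a block can be
far from its mean in operator norm. Its resolvent, however, remains
accurate when applied to any fixed vector. We therefore look for a direction
in which the block resolvents agree within each of two windows and differ
between the windows. Put
\[
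L=\bigl\lceil\log_2d+1000\,\sigma^4/\kappa\bigr\rceil .
\]
The powers of $L$ below have not been optimized.

\begin{algorithm}[htb]
\caption{Resolvent-based detection}
\label{alg:test}
\begin{algorithmic}[1]
\Require Observations $X_1,\ldots,X_n$, integers $L,\ell_0\geq1$, and $h\geq1$.
\State Let $m$ be the power of two in $[dL^{40},2dL^{40})$.
\State Set $r\gets\lfloor h^{-1}\log_2(4dL^4)\rfloor+1$ and $K\gets2^rL$.
\State Set $\tau_1\gets0$ and $\tau_2\gets n-2Km\ell_0$.
\For{$\nu=1,2$}
\State For $j=1,\ldots,K$, let $\widehat M_{\nu,j}$ average $Y_tY_t^\top$
over $t=\tau_\nu+\{2(j-1)m+i\}\ell_0$, $1\leq i\leq m$.
\State Set $G_{\nu,j}\gets(\Id+\widehat M_{\nu,j})^{-1}$ and
$\overline G_\nu\gets K^{-1}\sum_jG_{\nu,j}$.
\State Set $V_\nu\gets K^{-1}\sum_j(G_{\nu,j}-\overline G_\nu)^2$.
\EndFor
\State $T\gets\lambda_{\max}\{(\overline G_1-\overline G_2)^2-2L^{14}(V_1+V_2)\}$.
\State \Return $\psi=\mathbf 1\{T>4L^{-2}\}$.
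\end{algorithmic}
\end{algorithm}

\begin{assumption}
\label{ass:signal}
The integer $\ell_0\geq1$ and the number $h\in[1,\log_2D]$ satisfy
\[
a(\ell_0)\leq L^{-82},\qquad a(D)\leq L^{-5}2^{-h},\qquad
n\geq L^{46}\ell_0D^{1+1/h}.
\]
\end{assumption}

\begin{theorem}
\label{thm:upper}
Let $p=2$. Under Assumption~\ref{ass:signal}, the test of
Algorithm~\ref{alg:test} has $\mathcal R(\psi)\leq4/L$.
\end{theorem}

The proof follows the von Neumann entropy of a spurious direction, given a
stretch of the data. This entropy is at most about $\log_2D$ bits, and each
doubling of the stretch lowers it by $h$ bits on average. No spurious
direction can therefore persist for much more than $D^{1/h}$ blocks.

\subsection{Minimax lower bound}
\label{sec:lower}

Spurious directions can indeed persist that long.

\begin{theorem}
\label{thm:lower}
Let $p\geq2$, $\sigma\geq1$, $0<\kappa\leq1/6$, $n\geq16$ and
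$2\leq h\leq(\log_2D)/12$. Suppose that
\[
a(n)\geq h2^{1-h}\qquad\text{and}\qquad n\kappa^2\leq10^{-5}D^{1+1/h}.
\]
Then every test $\psi$ and every estimator $\check\eta$ satisfy
\[
\mathcal R(\psi)\geq\frac{19}{20},\qquad
\sup_{P\in\mathcal P_1}P\bigl(|\check\eta-\eta|\geq n/8\bigr)\geq\frac9{20}.
\]
\end{theorem}

The example is Gaussian noise plus transient factors. Each factor has a
random direction and a Pareto lifetime of index $h$, measured in blocks too
short to reveal a direction. A factor that has lasted long enough to be
identified from the past is unlikely to last equally long in the future.
The past and the future thus identify nearly disjoint sets of factors, which
keeps the $\alpha$-mixing coefficients small. Yet the factors are so
numerous that some last for $D^{1/h}$ blocks, up to a constant, and these
imitate a true covariance change.

\begin{remark}
For any fixed $\varepsilon>0$, Theorem~\ref{thm:lower} applies for large $D$
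to the class with $\alpha_X(\ell)\leq\varepsilon$ at every lag. An
arbitrarily small fixed amount of dependence therefore raises the exponent
of $D$.
\end{remark}

\section{Detection thresholds}
\label{sec:threshold}

In this section $p$, $\sigma\geq1$, $\kappa\in(0,1/6]$ and the sequence $a$
are fixed, and $D\to\infty$.

\subsection{The $\alpha$-mixing regime}

\begin{theorem}
\label{thm:threshold}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $a(\ell)=b_0\exp\{-b_1(\log\ell)^\delta\}$, with $b_0,b_1>0$ and
$0<\delta<1$. For $p=2$,
\[
\log\frac{n_\alpha(D)}D=\Bigl(\frac{\log2}{b_1}+o(1)\Bigr)(\log D)^{1-\delta}.
\]
The right side is a lower bound for every $p\geq2$.
\item For any $p\geq2$, if $n_\alpha(D)=O(D)$, then $a(\ell)=O(\ell^{-c})$
for some $c>0$.
\item For $p=2$, if $a(\ell)=O(\ell^{-c})$ with $c>0$, then
$n_\alpha(D)=O\{D(\log D)^{46+82/c}\}$.
\end{enumerate}
\end{theorem}

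\subsection{The $\beta$-mixing regime}

For comparison, we record what the standard coupling and second-moment
arguments give.

\begin{proposition}
\label{prop:beta}
For any $p\geq2$, if $a(\ell)\to0$, then $n_\beta(D)\asymp D$. The lower
bound of order $D$ also holds for $n_\alpha(D)$.
\end{proposition}

For the rates in Theorem~\ref{thm:threshold}(i), the ratio
$n_\alpha(D)/n_\beta(D)$ thus grows faster than every power of $\log D$.

\begin{thebibliography}{99}
\small
\bibitem[Banna et~al.(2016)]{Banna2016}
M.~Banna, F.~Merlev\`ede and P.~Youssef. Bernstein-type inequality for a
class of dependent random matrices. \emph{Random Matrices Theory Appl.}, 5, 2016.
\bibitem[Berbee(1979)]{Berbee1979}
H.~Berbee. \emph{Random Walks with Stationary Increments and Renewal
Theory}. Mathematisch Centrum, 1979.
\bibitem[Carlen and Lieb(2014)]{CarlenLieb2014}
E.~Carlen and E.~Lieb. Remainder terms for some quantum entropy
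inequalities. \emph{J. Math. Phys.}, 55, 2014.
\bibitem[Cox(1984)]{Cox1984}
D.~R. Cox. Long-range dependence: a review. In \emph{Statistics: An
Appraisal}. Iowa State University Press, 1984.
\bibitem[Dehling(1983)]{Dehling1983}
H.~Dehling. A note on a theorem of Berkes and Philipp.
\emph{Z. Wahrsch. Verw. Gebiete}, 62, 1983.
\bibitem[Dehling and Philipp(1982)]{DehlingPhilipp1982}
H.~Dehling and W.~Philipp. Almost sure invariance principles for weakly
dependent vector-valued random variables. \emph{Ann. Probab.}, 10, 1982.
\bibitem[Garg et~al.(2018)]{Garg2018}
A.~Garg, Y.~T. Lee, Z.~Song and N.~Srivastava. A matrix expander Chernoff
bound. In \emph{STOC}, 2018.
\bibitem[Last and Penrose(2011)]{LastPenrose2011}
G.~Last and M.~Penrose. Poisson process Fock space representation, chaos
expansion and covariance inequalities. \emph{Probab. Theory Related Fields},
150, 2011.
\bibitem[Li et~al.(2023)]{Li2023}
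M.~Li, Y.~Chen, T.~Wang and Y.~Yu. Robust mean change point testing in
high-dimensional data with heavy tails. arXiv:2305.18987, 2023.
\bibitem[Luo et~al.(2026)]{Luo2026}
X.~Luo, C.~Xu, H.~Xu, C.~M. Madrid Padilla and D.~Wang. Optimal detection of
general moment changes: Simultaneous mean and covariance change detection
and beyond. arXiv:2609.36594, 2026.
\bibitem[Merlev\`ede et~al.(2009)]{MPR2009}
F.~Merlev\`ede, M.~Peligrad and E.~Rio. Bernstein inequality and moderate
deviations under strong mixing conditions. In \emph{High Dimensional
Probability V}, 2009. arXiv:1202.4777.
\bibitem[Moen(2024)]{Moen2024}
P.~A.~J. Moen. Minimax rates in variance and covariance changepoint testing.
arXiv:2405.07757, 2024.
\bibitem[Wang et~al.(2021)]{WangYuRinaldo2021}
D.~Wang, Y.~Yu and A.~Rinaldo. Optimal covariance change point localization
in high dimensions. \emph{Bernoulli}, 27, 2021.
\bibitem[Wang et~al.(2026)]{WangZhou2026}
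X.~Wang, L.~Zhou, J.~Liu and L.~Feng. High-dimensional change point analysis
for temporally dependent data. arXiv:2607.20828, 2026.
\bibitem[Yu(1994)]{Yu1994}
B.~Yu. Rates of convergence for empirical processes of stationary mixing
sequences. \emph{Ann. Probab.}, 22, 1994.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:upper}}

Throughout this appendix, $L\geq\max\{1000,\log_2d\}$, and $m,r,K$ are as in
Algorithm~\ref{alg:test}.

\begin{lemma}[Accuracy of one resolvent]
\label{lem:resolvent}
Let $Y_1,\ldots,Y_m\in\R^d$ satisfy $\E Y_tY_t^\top=M$,
$\E\ip y{Y_t}^4\leq L$ for unit vectors $y$, and $\alpha_Y(1)\leq L^{-82}$.
Put $\widehat M=m^{-1}\sum_tY_tY_t^\top$, $G=(\Id+\widehat M)^{-1}$ and
$G^0=(\Id+M)^{-1}$. Then $\E(G-G^0)^2\preceq L^{-18}\Id$.
\end{lemma}

\begin{proof}
Fix a unit vector $x$, and put $y=G^0x$ and $\xi_t=(Y_tY_t^\top-M)y$. Then
$|y|\leq1$, $\E\xi_t=0$, and $\E\ip z{\xi_t}^2\leq L$ for unit $z$. In
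particular $\Var(\xi_t)\leq Ld\leq L^{-39}m$.

\medskip\noindent\textbf{Step 1: Dyadic clipping.}
For each dyadic interval $I\subseteq\{1,\ldots,m\}$ of length $2^i$, define
vectors $T_I$ and $S_I$ recursively. Put $T_{\{t\}}=\xi_t$, and
$T_I=S_{I'}+S_{I''}$ if $I$ has halves $I',I''$. Let $S_I$ be the projection
of $T_I$ onto the centered ball of radius $R_i$, where $R_i^2=3L^{41}2^im$.
Both vectors are combinations of $(\xi_t)_{t\in I}$ with random weights in
$[0,1]$. Hence $|\E T_I|\leq2^i\sqrt L$.

The projection is $1$-Lipschitz, so $\Var(S_I)\leq\Var(T_I)$. By
Lemma~\ref{lem:hilbert},
\[
\Var(T_I)\leq\Var(T_{I'})+\Var(T_{I''})+16L^{-82}R_{i-1}^2 .
\]
There are $1+\log_2m\leq2L$ levels, and induction gives
\[
\Var(T_I)\leq2^im\,(L^{-39}+24iL^{-41})\leq2L^{-39}2^im .
\]
Thus $\E|T_I|^2\leq3L2^im$, and $\Pp(S_I\neq T_I)\leq L^{-40}$ by Markov's
inequality. Write the top-level vector as $S=\sum_tc_t\xi_t$, where $c_t$ is
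the product of the clipping factors of the intervals containing $t$. Then
$\Pp(c_t\neq1)\leq2L^{-39}$. Since $\E S=-\sum_t\E(1-c_t)\xi_t$,
Cauchy--Schwarz in each direction gives $|\E S|^2\leq2L^{-38}m^2$.
Consequently $\E|S/m|^2\leq3L^{-38}$.

\medskip\noindent\textbf{Step 2: The resolvent absorbs the clipped part.}
Put $M'=m^{-1}\sum_t(1-c_t)Y_tY_t^\top$ and $c'=m^{-1}\sum_t(1-c_t)$. The
resolvent identity gives
\[
(G^0-G)x=G(\widehat M-M)y=GS/m+GM'y-c'GMy .
\]
Because $0\preceq M'\preceq\widehat M$, we have $GM'G\preceq\Id$. Therefore
$|GM'y|^2\leq y^\top M'y$, whose mean is at most $(2L^{-39}\cdot L)^{1/2}$ by
Cauchy--Schwarz. Also $\norm M_{\op}^2\leq L$ and $\E c'^2\leq2L^{-39}$.
Altogether,
\[
\E|(G-G^0)x|^2\leq3\bigl(3L^{-38}+\sqrt2L^{-19}+2L^{-38}\bigr)\leq L^{-18}.
\qedhere
\]
\end{proof}

\begin{proposition}[A self-normalized matrix inequality]
\label{prop:matrix}
Let $1\leq h\leq L$ and $\epsilon=L^{-5}2^{-h}$. Let $E_1,\ldots,E_K$ be
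random symmetric $d\times d$ matrices with $\norm{E_j}_{\op}\leq1$,
$\E E_j^2\preceq L^{-18}\Id$ and $\alpha_E(1)\leq\epsilon$. Put
$\overline E=K^{-1}\sum_jE_j$ and $V=K^{-1}\sum_j(E_j-\overline E)^2$. Then,
with probability at least $1-1/L$,
\[
\overline E^{\,2}\preceq L^{-2}\Id+L^{14}V .
\]
\end{proposition}

\begin{proof}
Suppose that the inequality fails on an event $B$ with $\Pp(B)>1/L$. Note
that $\epsilon\geq4^{-L}$.

\medskip\noindent\textbf{Step 1: A nearly isotropic spurious vector.}
Let $v$ be a measurable choice of a unit top eigenvector of
$\overline E^{\,2}-L^{14}V$, and put $w=\mathbf 1_B\overline Ev$. On $B$ we
have $1\geq|w|^2>L^{-2}+L^{14}v^\top Vv$. Hence $\E|w|^2>L^{-3}$, and
\[
K^{-1}\sum_j|E_jv-w|\leq(v^\top Vv)^{1/2}\leq L^{-7}\qquad\text{on }B.
\]
The eigenvalues of $\E ww^\top$ that exceed $1/(2dL^3)$ sum to at least
$1/(2L^3)$. They lie in at most $2L$ intervals $(2^{-i-1},2^{-i}]$. Choose
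the interval with the largest sum, and let the rows of
$W\in\R^{q\times d}$ be corresponding orthonormal eigenvectors. The matrix
$W$ is deterministic, and $u=Ww$ satisfies
\begin{equation}
\label{eq:isotropic}
|u|\leq1,\qquad \mu:=\E|u|^2\geq\frac1{4L^4},\qquad
\E uu^\top\preceq\frac{2\mu}q\Id .
\end{equation}
Let $P_j$ be the spectral projection of $WE_j^2W^\top$ for the eigenvalues
above $4L^{-18}$. Then $\E P_j\preceq\Id/4$ and
$\norm{(\Id-P_j)WE_j}_{\op}\leq2L^{-9}$. As $u=0$ outside $B$, we have
everywhere
\begin{equation}
\label{eq:near}
K^{-1}\sum_j|(\Id-P_j)u|\leq L^{-7}+2L^{-9}\leq2L^{-7}.
\end{equation}

\medskip\noindent\textbf{Step 2: Products of $L$ projections.}
Divide $\{1,\ldots,K\}$ into $2^r$ groups of $L$ consecutive indices. Within
one group, relabel the projections $P_1,\ldots,P_L$ and put
$\Pi_i=P_i\cdots P_1$, with $\Pi_0=\Id$. For symmetric $A,A'$ of unit
Frobenius norm,
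\[
\E\tr(P_iAP_iA')\leq\bigl(\E\norm{P_iA}_\F^2\,\E\norm{P_iA'}_\F^2\bigr)^{1/2}\leq1/4 ,
\]
so $\norm{\E P_iAP_i}_\F\leq1/4$. Applying Lemma~\ref{lem:hilbert} to
$\ip A{\E\Pi_i\Pi_i^\top}=\E\ip{P_iAP_i}{\Pi_{i-1}\Pi_{i-1}^\top}$ gives
\[
\norm{\E\Pi_i\Pi_i^\top}_\F\leq\tfrac14\norm{\E\Pi_{i-1}\Pi_{i-1}^\top}_\F+8\epsilon\sqrt q .
\]
The full product $\Pi=\Pi_L$ of each group therefore satisfies
\begin{equation}
\label{eq:product}
\E\norm\Pi_\F^2\leq\sqrt q\,\norm{\E\Pi\Pi^\top}_\F
\leq(4^{-L}+11\epsilon)q\leq12\epsilon q .
\end{equation}
Moreover, $\Id-\Pi=\sum_iP_L\cdots P_{i+1}(\Id-P_i)$, so
$|u|^2-|\Pi u|^2\leq2\sum_i|(\Id-P_i)u|$. By \eqref{eq:near}, the average of
$|u|^2-|\Pi u|^2$ over all groups is at most $4L^{-6}$.

\medskip\noindent\textbf{Step 3: Conditional second moments.}
A level-$i$ interval is a dyadic union of $2^i$ groups, for
$0\leq i\leq r$. For such an interval $I$, define
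\[
\omega_I=\mu^{-1}\E\bigl[uu^\top\mid E_j,\ j\in I\bigr],\qquad
H(I)=\E\tr(\omega_I\log\omega_I).
\]
We have $\E\tr\omega_I=1$ and $\tr\omega_I\leq1/\mu$. Jensen's inequality
and \eqref{eq:isotropic} give
\begin{equation}
\label{eq:range}
-\log q\leq H(I)\leq\log(4L^4).
\end{equation}
Put $\tau=1/(\epsilon L^4q)$. Let $\omega_I'$ be obtained from $\omega_I$ by
setting the eigenvalues above $\tau$ to zero, and let
$\rho_I=\E\tr\omega_I'$. For the product $\Pi$ of any group contained in
$I$, we have $0\preceq\Pi^\top\Pi\preceq\Id$, and so
\[
\tr\omega_I'\leq\tau\norm\Pi_\F^2+\tr\{\omega_I(\Id-\Pi^\top\Pi)\}.
\]
Since $\Pi$ is a function of $(E_j)_{j\in I}$, \eqref{eq:product} gives
$\rho_I\leq12L^{-4}+\mu^{-1}\E(|u|^2-|\Pi u|^2)$. Average over the groups
in $I$, and then over the intervals of one level. At every level, the
average of $\rho_I$ is at most $12L^{-4}+16L^{-2}\leq17L^{-2}$.

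\medskip\noindent\textbf{Step 4: The effect of one doubling.}
Let $\phi(x)=\sqrt x$ for $x>\tau$ and $\phi(x)=\sqrt{\epsilon/q}$ for
$0\leq x\leq\tau$, and put $\Phi_I=\phi(\omega_I)$. Since
$\phi(x)\leq x/\sqrt\tau+\sqrt{\epsilon/q}$, \eqref{eq:isotropic} gives
\[
0\preceq\E\Phi_I\preceq3L^2\sqrt{\epsilon/q}\,\Id,\qquad
\norm{\Phi_I}_\F^2\leq\mu^{-1}+\epsilon\leq5L^4 .
\]
If $I$ has halves $I',I''$, Lemma~\ref{lem:hilbert} now yields
\[
\E\tr(\Phi_{I'}\Phi_{I''})\leq9\epsilon L^4+40\epsilon L^4=49\cdot2^{-h}/L .
\]
Also $\log(\tau q/\epsilon)\leq2\log(1/\epsilon)\leq3L$. Comparing
eigenvalues shows that every interval satisfies
\[
H(I)\leq2\,\E\tr(\omega_I\log\Phi_I)+3L\rho_I .
\]
By the tower property,
$\E\tr(\omega_I\log\Phi_{I'})=\E\tr(\omega_{I'}\log\Phi_{I'})$, and
likewise for $I''$. Lemma~\ref{lem:entropy} therefore gives
\[
H(I)\geq\frac{H(I')+H(I'')}2-3L\,\frac{\rho_{I'}+\rho_{I''}}2+h\log2+\log\frac L{49}.
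\]
By Step~3 and $\log(L/49)\geq51/L$, the average of $H$ increases by at least
$h\log2$ from each level to the next. Then \eqref{eq:range} forces
$rh\leq\log_2(4dL^4)$, which contradicts the choice of $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1: Windows and blocks.}
We have $K\leq8L^5d^{1/h}$ and $d\leq2D$, so
\[
2Km\ell_0\leq128L^{45}\ell_0D^{1+1/h}\leq n/4 .
\]
The two windows thus lie in the first and last quarters of the sample.
Under either hypothesis, $\E Y_tY_t^\top$ has a constant value $M_\nu$ in
window $\nu$. Put $G_\nu^0=(\Id+M_\nu)^{-1}$ and
$E_{\nu,j}=G_{\nu,j}-G_\nu^0$, so that $\norm{E_{\nu,j}}_{\op}\leq1$.
Assumption~\ref{ass:data}(A) gives $\E\ip y{Y_t}^4\leq25\sigma^4\leq L$ for
unit $y$. By Lemma~\ref{lem:resolvent}, $\E E_{\nu,j}^2\preceq L^{-18}\Id$.
Distinct blocks are at least $D$ apart, so Proposition~\ref{prop:matrix}
applies in each window.

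\medskip\noindent\textbf{Step 2: No change.}
Here $\overline G_1-\overline G_2=\overline E_1-\overline E_2$, whose square
is at most $2\overline E_1^{\,2}+2\overline E_2^{\,2}$. Hence
$T\leq4L^{-2}$ with probability at least $1-2/L$.

\medskip\noindent\textbf{Step 3: One change.}
We have $M_2-M_1=(\Id+M_1)(G_1^0-G_2^0)(\Id+M_2)$ and
$\norm{M_\nu}_{\op}\leq5\sigma^2$. Some deterministic unit vector $v$
therefore satisfies $|(G_1^0-G_2^0)v|\geq\kappa/(36\sigma^4)\geq10/L$. By
Markov's inequality, with probability at least $1-2/L$,
\[
|\overline E_\nu v|^2+v^\top V_\nu v=K^{-1}\sum_j|E_{\nu,j}v|^2\leq L^{-17},
\qquad\nu=1,2 .
\]
On this event $T\geq(9/L)^2-4L^{-3}>4L^{-2}$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

If $u$ is uniform on $\Sph^{D-1}$ and $|v|=1$, the even moments of $\ip uv$
are at most those of $N(0,1/D)$. In particular,
\begin{equation}
\label{eq:sphere}
\E\exp(x\ip uv^2)\leq(1-2x/D)^{-1/2},\qquad0\leq x<D/2 .
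\end{equation}

\begin{lemma}[One block barely reveals a direction]
\label{lem:block}
Let $D\geq3$, $\theta>0$ and $m\theta^2\leq D/4$. Let $Q_u$ be the law of
$(Z_t+\sqrt\theta\,g_tu)_{t\leq m}$, where the $Z_t\sim N(0,\Id)$ and the
uniform signs $g_t$ are independent. If $f$ takes values in $[0,1]$ and $u$
is uniform on $\Sph^{D-1}$, then $\Var(\int f\,dQ_u)\leq2/D$.
\end{lemma}

\begin{proof}
Let $p_u=dQ_u/dQ_0$. The Gaussian shift formula gives
\[
\mathcal K(u,u'):=\int p_up_{u'}\,dQ_0=\cosh(\theta\ip u{u'})^m
\leq\exp(m\theta^2\ip u{u'}^2/2).
\]
View $\mathcal K$ as an operator on $L^2$ of the uniform law. Its squared
Hilbert--Schmidt norm is at most $\sqrt2$, by \eqref{eq:sphere}. By the
Funk--Hecke theorem, it is a scalar on each space of spherical harmonics. In
degree two or more, these spaces have dimension at least
$(D+2)(D-1)/2\geq D^2/2$. The corresponding scalars are therefore at most
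$2/D$.

Let $\varphi$ be the function $u\mapsto\int f\,dQ_u$ minus its mean. It is
even and centered, so it has no component of degree zero or one. By
Cauchy--Schwarz,
\[
\norm\varphi_2^2=\int f\,\E_u\{\varphi(u)p_u\}\,dQ_0
\leq\ip\varphi{\mathcal K\varphi}^{1/2}\leq\sqrt{2/D}\,\norm\varphi_2 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: Construct the laws.}
Put
\[
\theta=6\kappa,\qquad k=\lfloor4^{-h}D\rfloor,\qquad
J=\lfloor D^{1/h}/200\rfloor,\qquad m=\lceil n/J\rceil .
\]
The range of $h$ gives $D\geq2^{24}$, $k\geq4^{-h}D/2\geq D^{5/6}/2$, and
$\max\{20,D^{1/h}/400\}\leq J\leq\sqrt D$. It follows that $m\leq n/8$ and
\[
m\theta^2\leq14400\,n\kappa^2D^{-1/h}+1\leq D/4 .
\]
Block $j$ consists of the times in $((j-1)m,jm]$. Blocks $1,\ldots,J$ cover
the sample.

For integers $x\geq1$, let
\[
\Lambda(x)=\frac k6x^{-h},\qquad\lambda(x)=\Lambda(x)-\Lambda(x+1).
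\]
Let $\mathcal N$ be a Poisson process of points $(s,e,u)$, where $s<e$ are
integers and $u\in\Sph^{D-1}$. Its intensity is $\lambda(e-s)$ times the
uniform law of $u$. The direction $u$ is \emph{active} in block $j$ if
$s\leq j\leq e$. The number $N_j$ of active directions is Poisson, with mean
\[
\sum_{x\geq1}(x+1)\lambda(x)=\Lambda(1)+\sum_{x\geq1}\Lambda(x)
\leq\frac k6\Bigl(1+\frac{\pi^2}6\Bigr)\leq0.441k .
\]
Markov's inequality for $2^{N_j}$ gives
\begin{equation}
\label{eq:overflow}
\Pp(N_j\geq k-1)\leq2e^{-k/4}\leq\min\{4^{-h},(100J)^{-1}\}.
\end{equation}

Each block receives exactly $k$ directions $u_{j1},\ldots,u_{jk}$. If
$N_j<k$, these are the active directions together with $k-N_j$ \emph{fresh}
ones, drawn uniformly and independently of everything else. If $N_j\geq k$,
all $k$ directions are fresh. For $t$ in block $j$, set
\[
X_t=\frac1{\sqrt3}\Bigl(Z_t+\sqrt\theta\sum_{i=1}^kg_{ti}u_{ji}\Bigr),
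\]
with independent $Z_t\sim N(0,\Id)$ and uniform signs $g_{ti}$. The order of
the directions does not affect the law, which we call $P_0$. For
$\eta=mj_0\in[n/4,3n/4]$ and a fixed unit vector $v$, define $P_{\eta,v}$ by
replacing one fresh direction with $v$ in every block $j>j_0$.

\medskip\noindent\textbf{Step 2: Verify the tail and moment conditions.}
Given the lifetimes, the random directions of any one block are independent
and uniform. Thus $X_t$ has a single marginal law under $P_0$, and one
marginal law on each side of $\eta$ under $P_{\eta,v}$. At $\eta$, the
moment $\E\ip v{X_t}^2$ increases by $\theta(1-1/D)/3\geq\kappa$. This
moment is the contraction of $\mathcal M_t^{(p)}$ with two copies of
$(0,v^\top)^\top$ and $p-2$ copies of the first coordinate vector. The jump
therefore has operator norm at least $\kappa$.

For a unit vector $z$, the variable $\ip z{X_t}$ is distributed as a sum of
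independent symmetric terms. Their even moments are dominated by those of
Gaussians with total variance at most $(1+\theta k/D+\theta)/3\leq1$. Hence
$\E\ip z{X_t}^{2i}\leq(2i-1)!!\leq i^i$, which gives
$\norm{\ip z{X_t}}_{\psi_2}\leq1\leq\sigma$.

\medskip\noindent\textbf{Step 3: Decorrelate the past and future factors.}
Fix a block $j$, and define
\begin{align*}
\mathcal N^-&=\{(s,\min\{e,j\},u):(s,e,u)\in\mathcal N,\ s<j\},\\
\mathcal N^+&=\{(\max\{s,j\},e,u):(s,e,u)\in\mathcal N,\ e>j\}.
\end{align*}
We claim that all $[0,1]$-valued functions $F_0^\pm$ of $\mathcal N^\pm$
satisfy
\begin{equation}
\label{eq:poisson}
|\Cov(F_0^-,F_0^+)|\leq\frac\pi4h2^{-h}.
\end{equation}
Work in $L^2$ of the intensity measure. Let $\mathcal H^-$ be the subspace
of functions that vanish for $s\geq j$ and depend only on
$(s,\min\{e,j\},u)$. Define $\mathcal H^+$ symmetrically. For
$f^\pm\in\mathcal H^\pm$ and $x,y\geq1$, consider the functions
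$f_x^-=f^-(j-x,j,\cdot)$ and $f_y^+=f^+(j,j+y,\cdot)$ on the sphere. The
product $f^-f^+$ vanishes unless $s<j<e$, so
\[
\ip{f^-}{f^+}=\sum_{x,y\geq1}\lambda(x+y)\ip{f_x^-}{f_y^+},\qquad
\norm{f^\pm}_2^2\geq\sum_{x\geq1}\Lambda(x)\norm{f_x^\pm}_2^2 .
\]
Since $\lambda(x)\leq h\Lambda(x)/x$, the arithmetic--geometric mean
inequality gives
\[
\frac{\lambda(x+y)}{\sqrt{\Lambda(x)\Lambda(y)}}
\leq\frac h{x+y}\Bigl(\frac{\sqrt{xy}}{x+y}\Bigr)^h\leq\frac{h2^{-h}}{x+y}.
\]
By Hilbert's inequality, the matrix $\{1/(x+y)\}_{x,y\geq1}$ has norm at
most $\pi$. The product of the orthogonal projections onto $\mathcal H^-$
and $\mathcal H^+$ thus has norm at most $\min\{1,\pi h2^{-h}\}$. The same
bound holds for each of its tensor powers.

The effect on $F_0^\pm$ of adding points to $\mathcal N$ depends only on
their images in $\mathcal N^\pm$, and a point with no image has no effect.
Hence the kernel $T_iF_0^\pm$ of Lemma~\ref{lem:fock} belongs to
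$(\mathcal H^\pm)^{\otimes i}$. That lemma and Cauchy--Schwarz bound the
covariance by $\pi h2^{-h}(\Var F_0^-\Var F_0^+)^{1/2}$. This proves
\eqref{eq:poisson}.

\medskip\noindent\textbf{Step 4: Verify the mixing condition.}
Work under $P_0$ or any $P_{\eta,v}$. Fix a time $t<n$, lying in block $j$.
Let $A^-$ and $A^+$ be events determined by $(X_1,\ldots,X_t)$ and
$(X_{t+1},\ldots,X_n)$, respectively. Let $F^\pm$ be their conditional
probabilities given $\mathcal N$ and the fresh directions of block $j$. The
two events are conditionally independent, so
\[
\Pp(A^-\cap A^+)-\Pp(A^-)\Pp(A^+)=\Cov(F^-,F^+).
\]

The variable $F^-$ is a function of $\mathcal N^-$ and of the unordered
directions of block $j$. On $\{N_j<k\}$, these directions are the active
ones with $s<j$, which $\mathcal N^-$ determines, the fixed vector $v$ if
present, and at most $k$ \emph{new} ones, which have $s=j$ or are fresh. The
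number of new directions is determined by $\mathcal N^-$. Given
$\mathcal N^-$ and $N_j<k$, they are independent and uniform. Let $F_0^-$ be
the average of the function $F^-$ over the new directions, with $F_0^-=0$ if
$\mathcal N^-$ already forces $N_j\geq k$. This is a $[0,1]$-valued function
of $\mathcal N^-$.

A new direction $u=u_{ji}$ occurs in no earlier block. It affects $A^-$ only
through the vectors $Z_{t'}+\sqrt\theta\,g_{t'i}u$ with $t'$ in block $j$.
With the other arguments fixed, $F^-$ thus has the form $\int f\,dQ_u$ with
$0\leq f\leq1$. Lemma~\ref{lem:block}, the Efron--Stein inequality and
\eqref{eq:overflow} give
\[
\E(F^--F_0^-)^2\leq2k/D+\Pp(N_j\geq k)\leq3\cdot4^{-h}.
\]
Reversing time gives a function $F_0^+$ of $\mathcal N^+$ with the same
bound. A $[0,1]$-valued variable has standard deviation at most $1/2$, so
\eqref{eq:poisson} and $h\geq2$ imply
\[
|\Cov(F^-,F^+)|\leq\frac\pi4h2^{-h}+\sqrt3\,2^{-h}\leq h2^{1-h}.
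\]
Hence $\alpha_X(\ell)\leq h2^{1-h}\leq a(\ell)$ for all $\ell<n$. Together
with Step~2, this shows that $P_0\in\mathcal P_0$ and
$P_{\eta,v}\in\mathcal P_1$.

\medskip\noindent\textbf{Step 5: Bound the total variation distance.}
Let $\overline P_\eta$ be the average of $P_{\eta,v}$ over uniform $v$. The
points of $\mathcal N$ with $s=j_0+1$ and $e>J$ are active in exactly the
observed blocks after $\eta$. Their number $N$ is Poisson with mean
\[
\mu=\Lambda(J-j_0)\geq kJ^{-h}/6\geq50^h/12\geq200 .
\]
Let $P'$ be the law obtained from the construction of $P_0$ by adding one
more such point, with a uniform direction. The law of $N+1$ has density
$x\mapsto x/\mu$ with respect to that of $N$. Therefore
\[
\TV(P',P_0)\leq\tfrac12\E|N/\mu-1|\leq\frac1{2\sqrt\mu}\leq0.04 .
\]
Identify the added direction with $v$. The constructions of $P'$ and
$\overline P_\eta$ then agree whenever $N_j\leq k-2$ for all
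$j=1,\ldots,J$. By \eqref{eq:overflow}, $\TV(P',\overline P_\eta)\leq0.01$.
Thus $\TV(\overline P_\eta,P_0)\leq1/20$.

\medskip\noindent\textbf{Step 6: Deduce the two lower bounds.}
Since $m\leq n/8$, there are multiples $\eta_1\in[n/4,3n/8]$ and
$\eta_2\in[5n/8,3n/4]$ of $m$. Every test satisfies
\[
\mathcal R(\psi)\geq P_0(\psi=1)+\overline P_{\eta_1}(\psi=0)\geq19/20 .
\]
The events $\{|\check\eta-\eta_i|<n/8\}$, $i=1,2$, are disjoint. One of them
has $P_0$-probability at most $1/2$, and so has
$\overline P_{\eta_i}$-probability at most $11/20$. The same bound holds
under $P_{\eta_i,v}$ for some $v$.
\end{proof}

\section{Proofs for Section~\ref{sec:threshold}}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For (i), put $h_D=b_1(\log D)^\delta/\log2$ and fix $0<\varepsilon<1$. First
take $h=(1+\varepsilon)h_D$, which lies in $[2,(\log_2D)/12]$ for large $D$.
If $16\leq n\leq10^{-5}D^{1+1/h}$, then $\log n\leq\{1+o(1)\}\log D$, and so
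\[
a(n)\geq2^{-\{1+o(1)\}h_D}\geq h2^{1-h}.
\]
Theorem~\ref{thm:lower} gives $n_\alpha(D)>10^{-5}D^{1+1/h}$ for every
$p\geq2$.

Next take $p=2$ and $h=(1-\varepsilon)h_D$. Since $L\asymp\log D$, we have
$a(D)\leq L^{-5}2^{-h}$ for large $D$. We can also arrange
$a(\ell_0)\leq L^{-82}$ with $\log\ell_0=O\{(\log\log D)^{1/\delta}\}$.
Theorem~\ref{thm:upper} gives
\[
\log\{n_\alpha(D)/D\}\leq(\log D)/h+o\{(\log D)^{1-\delta}\}.
\]
Letting $\varepsilon\downarrow0$ proves (i).

For (ii), suppose that $n_\alpha(D)\leq CD$ for large $D$, with $C$ an
integer. Choose $A\geq12$ with $10^{-5}2^A\geq C$, and put
$h=(\log_2D)/A$. Then $n=n_\alpha(D)$ satisfies
$n\kappa^2\leq10^{-5}D^{1+1/h}$. The conclusion of Theorem~\ref{thm:lower}
fails at this $n$, so $a(n)<h2^{1-h}$. Thus
$a(CD)\leq2(\log_2D)D^{-1/A}$ for large $D$. Monotonicity gives
$a(\ell)=O(\ell^{-1/(2A)})$.

For (iii), apply Theorem~\ref{thm:upper} with $h=\min\{c/2,1\}\log_2D$ and
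$\ell_0=O(L^{82/c})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:beta}]
\textbf{Step 1: Lower bound.}
Let $\theta=6\kappa$. Compare the independent observations $Z_t/\sqrt3$ with
$(Z_t+\sqrt\theta\,g_tv\mathbf 1\{t>\lfloor n/2\rfloor\})/\sqrt3$, averaged
over uniform $v$. The tail and jump conditions are checked as in Step~2 of
the proof of Theorem~\ref{thm:lower}. By the kernel computation in
Lemma~\ref{lem:block} and \eqref{eq:sphere}, the chi-square divergence is at
most $(1-n\theta^2/D)^{-1/2}-1<1/4$ whenever $n\theta^2\leq D/4$. Every test
then has risk above $1/2$.

\medskip\noindent\textbf{Step 2: Upper bound.}
Let $\mathcal U$ be a $1/(2p)$-net of $\Sph^D$ with at most $(1+4p)^d$
points. The maximum of $|\ip{\mathcal A}{u_1\otimes\cdots\otimes u_p}|$ over
$\mathcal U^p$ is at least $\norm{\mathcal A}_{\op}/2$. For each tuple in
$\mathcal U^p$, clip $\prod_i\ip{u_i}{Y_t}$ to $[-R,R]$. A constant
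$R=R(p,\sigma,\kappa)$ makes the bias at most $\kappa/30$. Choose $\ell$
with $40Ra(\ell)\leq\kappa/30$. In each of the first and last quarters of
the sample, average the clipped values over every $\ell$th observation.

By repeated use of the coupling lemma of \citet{Berbee1979}, the retained
observations in a quarter have mutually independent copies, each differing
from the original with probability at most $a(\ell)$. With probability at
least $0.95$, the fraction that differ is at most $20a(\ell)$, so no average
changes by more than $\kappa/30$. Let $n\geq CD$ for a large constant $C$.
By Hoeffding's inequality and a union bound, with probability at least
$0.95$ all averages of the copies are within $\kappa/30$ of their means.

Thus, with probability at least $0.8$, every average in both quarters is
within $\kappa/10$ of the corresponding moment. Reject if the two quarters
differ by more than $\kappa/4$ for some tuple. This test has risk at most
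$0.4$.
\end{proof}

\section{Auxiliary results}

\begin{lemma}[Covariance in a Euclidean space]
\label{lem:hilbert}
Let $\xi$ and $\zeta$ be $\mathcal A$- and $\mathcal B$-measurable random
vectors with $|\xi|\leq R$ and $|\zeta|\leq R'$. Then
\[
|\E\ip\xi\zeta-\ip{\E\xi}{\E\zeta}|\leq8RR'\alpha(\mathcal A,\mathcal B).
\]
\end{lemma}

\begin{proof}
This is the inequality of \citet{DehlingPhilipp1982}, up to the constant.
For real variables it holds with the classical constant $4$. Grothendieck's
inequality, whose real constant is less than $2$, extends it to simple
random vectors. Uniform approximation completes the proof.
\end{proof}

\begin{lemma}[An entropy inequality]
\label{lem:entropy}
Let $\omega$ be a bounded random positive semidefinite matrix with
$\E\tr\omega=1$. Let $\Phi,\Psi$ be random symmetric matrices with spectra
in a fixed compact subset of $(0,\infty)$. Then
\[
\E\tr(\omega\log\omega)\geq\E\tr\{\omega(\log\Phi+\log\Psi)\}-\log\E\tr(\Phi\Psi).
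\]
\end{lemma}

\begin{proof}
Put $A=\log\Phi+\log\Psi$ and $S=e^A/\E\tr e^A$. Take expectations in
Klein's inequality $\tr\{\omega(\log\omega-\log S)\}\geq\tr(\omega-S)$,
whose right side has mean zero. Then apply the Golden--Thompson inequality
$\tr e^A\leq\tr(\Phi\Psi)$.
\end{proof}

The last result is Theorem~1.1 of \citet{LastPenrose2011}.

\begin{lemma}[Covariance of Poisson functionals]
\label{lem:fock}
Let $\mathcal N$ be a Poisson process with sigma-finite intensity $\nu$. For
a square-integrable functional $F$, put
$\mathsf D_xF=F(\mathcal N+\delta_x)-F(\mathcal N)$ and
$T_iF(x_1,\ldots,x_i)=\E\,\mathsf D_{x_1}\cdots\mathsf D_{x_i}F$. Then, for
square-integrable $F$ and $F'$,
\[
\Cov(F,F')=\sum_{i\geq1}\frac1{i!}\ip{T_iF}{T_iF'}_{L^2(\nu^{\otimes i})}.
\]
\end{lemma}

\end{document}
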